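\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Optimal order of response time approximations in processor sharing queues with Join-the-Shortest-Queue scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join-the-Shortest-Queue (JSQ) scheduling of processor sharing (PS) servers gives a response time distribution that is known only numerically, and the available method loses accuracy at high load. We determine how accurate a finite linear model of this distribution can be, for Poisson arrivals and a fixed number of exponential servers with fixed, possibly different, rates. Let $\rho$ be the utilization, $L=\log(1/\delta)$ and $m=\min\{L,\log(1/(1-\rho))\}$. The least order of a matrix-exponential function within $L^1$ distance $\delta$ of the density is
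\[
\frac{m(2L-m)}{2\pi^2}+O(L\log L),
\]
uniformly in $\rho$. The same formula gives the least degree of a rational function that approximates the Laplace transform to within $\delta$ on the right half-plane. In the latter sense, a discretization of the kind used by Bor and Harrison, with $n$ points per contour, has error at least $e^{-2\pi n-O(\log n)}$ at the worst load, and there are models of the same size with error at most $e^{-2\pi n+O(\log n)}$ at every load. Models attaining the formula can be computed with one singular value decomposition and a number of exact arithmetic operations polylogarithmic in $1/\delta$ and $1/(1-\rho)$. With FCFS in place of PS, order $O(L)$ suffices at every load.
\end{abstract}

\begin{IEEEkeywords}
Queueing theory, response times, rational approximation, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Join-the-Shortest-Queue (JSQ) scheduling in front of processor sharing (PS) servers is a standard model of a load balancer feeding a server farm. Performance targets for such systems usually concern quantiles of response time, so the whole distribution is needed. It is needed most at high load, where it is hardest to compute.

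Consider parallel exponential servers fed by one Poisson stream under JSQ. For two identical servers, the queue lengths were analysed by Kingman \cite{kingman} and by Flatto and McKean \cite{flatto}. For a single PS server, the response time was obtained by Coffman, Muntz and Trotter \cite{coffman} and by Morrison \cite{morrison}. Bor and Harrison \cite{bor} combined the two features. They derived functional equations for a pair of JSQ-PS queues and solved them numerically with $n$ points on each of two contours. They estimate the worst case error to be of order $n^{-1/2}$, at cost $O(n^6)$, and observe that accuracy deteriorates as the utilization $\rho$ approaches one. The generic alternatives are truncation and uniformization, as used for a single PS queue in \cite{masuyama}. These converge geometrically at a fixed load, but their cost grows as a power of $1/(1-\rho)$.

How far can such methods be improved? Each of them replaces the queueing model by a finite linear system, and so replaces the Laplace-Stieltjes transform (LST) of response time by a rational function. We find the least degree that gives error $\delta$, as a function of both $\delta$ and $\rho$, up to an additive $O(\log(1/\delta)\log\log(1/\delta))$. At the worst load it is asymptotic to $\log^2(1/\delta)/(2\pi^2)$. For linear systems of the size used in \cite{bor}, the best possible error is therefore $e^{-2\pi n}$, up to a power of $n$. We also give an algorithm that attains this order and whose cost depends only polylogarithmically on $1/(1-\rho)$. The results hold for any fixed number of exponential servers with fixed rates.

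The closest earlier work is in approximation theory. Sharp rates are classical for transforms of positive measures \cite{gonchar} and for $x^\alpha$ \cite{stahl}. Exponential sums for completely monotone functions are studied in \cite{koyama,gaussian}. Hankel operators give sharp rates for functions with prescribed singularities in \cite{pushnitski}, and a squared-logarithmic lower bound for a kernel from quantum dynamics in \cite{impurity}. Our counting argument uses the tools of that literature, including the linearly tapered node density discussed in \cite{trefethen}. These results start from a positive measure or a known singularity. Neither is available for JSQ-PS, whose Markov chain is not reversible. The main new step is to show that the LST stays close to that of a positive mixture of exponentials even very near the negative real axis. It builds on the near-equality of the queues in heavy traffic \cite{foschini}, which we use in the drift form of \cite{eryilmaz}.

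Section \ref{sec:model} states the main result and the estimates for the queueing model. Section \ref{sec:count} deduces the main result by counting singular values. Section \ref{sec:cost} treats the accuracy and cost of numerical methods, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{The order of the response time density of JSQ-PS queues}\label{sec:model}
There are $K\ge2$ PS queues with exponential service times and rates $\mu_1,\dots,\mu_K>0$. Time is scaled so that $\sum_j\mu_j=1$. Arrivals are Poisson with rate $\rho=1-\eps\in(0,1)$. In state $x\in\mathbb Z_+^K$ an arrival joins queue $j$ with probability $a_j(x)$. This is zero unless queue $j$ is shortest, and it depends only on the set of shortest queues. The model of \cite{bor} is the case $K=2$.

Let $T$ be the equilibrium response time, with density $w$ and LST $W^*$. A star denotes the Laplace transform of any function. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $K$ and the service rates. They may change from line to line.

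\begin{definition}
An integrable function on $(0,\infty)$ has \emph{order at most $d$} if it equals $\alpha^{\mathsf T}e^{At}\beta$ for a complex $d\times d$ matrix $A$ and vectors $\alpha,\beta$.
\begin{enumerate}
\item $D_1(\delta,\rho)$ is the least order of a function $g$ with $\int_0^\infty|w-g|\,dt\le\delta$.
\item $D_\infty(\delta,\rho)$ is the least degree of a rational function $R$ with $\sup_{\re s\ge0}|W^*(s)-R(s)|\le\delta$.
\end{enumerate}
\end{definition}

Sums of $d$ exponentials and phase-type densities with $d$ phases have order at most $d$. Clearly $D_\infty\le D_1$. We write
\[
L=\log\frac1\delta,\qquad \ell=\log\frac1\eps,\qquad m=\min(L,\ell),\qquad
\Phi=\frac1{\pi^2}\int_0^m(L-y)\,dy=\frac{m(2L-m)}{2\pi^2}.
\]

\begin{proposition}\label{prop:main}
For all $\rho\in(0,1)$ and $L\ge2$,
\[
\Phi-CL\log L\;\le\;D_\infty(\delta,\rho)\;\le\;D_1(\delta,\rho)\;\le\;\Phi+CL\log L .
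\]
\end{proposition}

Both quantities are thus asymptotic to $\Phi$ when $L\to\infty$ and $\ell/\log L\to\infty$. When $\ell=O(\log L)$, and in particular at a fixed load, the content of the proposition is the upper bound $O(L\log L)$.

\subsection{The tagged job and the queue lengths}
Write $|x|=\sum_jx_j$, let $e_j$ be the unit vectors and let $\one=\sum_je_j$. The queue-length process $X_t$ has generator
\[
\cG f(x)=\rho\sum_ja_j(x)\big[f(x+e_j)-f(x)\big]+\sum_{j:\,x_j>0}\mu_j\big[f(x-e_j)-f(x)\big].
\]
Let $p$ be its equilibrium distribution. Let $X\sim p$ be the state seen by an arrival, let $I$ be the queue that the arrival joins, and put $p_n=\PP(|X|=n)$.

Tag a job in queue $i$ and kill the process when that job leaves. On the states with $x_i\ge1$, the killed process has generator
\[
\cT f(x)=\cG f(x)-k(x)f(x-e_i),\qquad k(x)=\mu_i/x_i .
\]
Values of $f$ at states with $x_i=0$ cancel in this expression. The conditional LSTs $U_i(x,s)=\E_xe^{-sT}$ satisfy
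\begin{equation}\label{eq:basic}
(s-\cT)U_i=k,\qquad W^*(s)=\E\,U_I(X+e_I,s).
\end{equation}
If the queues were equal and stayed constant, the tagged job would leave at the rate $\Lambda=K\mu_I/(|X|+1)$. We shall compare $w$ with the corresponding mixture of exponentials,
\[
h(t)=\E\big[\Lambda e^{-\Lambda t}\big],\qquad H^*(s)=\E\frac{\Lambda}{\Lambda+s}.
\]

\begin{lemma}\label{lem:tails}
At every load, $\E_xT\le C|x|$, $\E e^{c\eps|X|}\le C$ and $p_n\le\eps$. Moreover,
\[
\int_t^\infty(w+h)\le Ce^{-c\sqrt{\eps t}},\qquad \int_t^\infty w\le Ce^{-c\eps^2t}.
\]
\end{lemma}

The \emph{imbalance} of a state is the Euclidean norm $b(x)=\|x-|x|\one/K\|_2$. The \emph{free process} is the JSQ process on $\mathbb Z^K$ in which the servers never stop, so that queue lengths may become negative.

\begin{lemma}\label{lem:balance}
There are constants $\eps_0,\gamma,\gamma_0>0$ such that the following hold for $\eps\le\eps_0$, with $v=e^{\gamma b}$.
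\begin{enumerate}
\item[(a)] $\cG v\le-cv+C$ and $\cG v^2\le-cv^2+C$, and likewise for the free process.
\item[(b)] Let two free processes start from $x$ and $x'$, where $|x|=|x'|$, and share their arrival and service clocks. They can be coupled so that they differ at time $t$ with probability at most $C(v(x)+v(x'))e^{-ct}$.
\item[(c)] If $\omega>0$ is bounded and $|\log\omega(n+1)-\log\omega(n)|\le\gamma_0$ for all $n$, then $\E[v(X)\omega(|X|)]\le C\,\E\,\omega(|X|)$.
\item[(d)] $\PP(|X|=n,\ I=1)\ge c\eps$ for $C\le n\le2K/\eps$.
\end{enumerate}
\end{lemma}

The constant $\eps_0$ is decreased finitely many times in the proofs.

\subsection{The LST near the negative real axis}
The matrix $\mathrm{Id}+\cT/K$ is substochastic and $\Lambda\le K$. Hence $W^*$ and $H^*$ are analytic outside a disk, and
\begin{equation}\label{eq:disk}
|W^*(s)|+|H^*(s)|\le\frac{C}{|s+K|-K}\qquad\text{for }|s+K|>K.
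\end{equation}
The next result continues $W^*$ far into that disk. Write $r=|s|$, and let $\theta=\pi-|\arg s|$ be the angle between $s$ and the negative real axis.

\begin{proposition}\label{prop:wedge}
There are constants $r_*,C_*>0$ such that, for $\eps\le\eps_0$, the LST $W^*$ continues analytically to
\[
\Omega=\big\{s:\ 0<r<r_*,\ \ \theta>r^{0.01}+C_*\eps/\sqrt r\,\big\},
\]
and on this set
\[
|W^*(s)-H^*(s)|\le Cr^{0.02}\;\E\frac1{1+r|X|}.
\]
\end{proposition}

Both $\Omega$ and the exterior of the disk are unions of arcs $|s|=r$ through the positive real axis, so the two continuations agree where they overlap.

\section{Counting the exponentials}\label{sec:count}
We now turn the approximation problem into a problem about singular values.

\subsection{Hankel operators}
For integrable $g$, the Hankel operator $\Gamma_gf(t)=\int_0^\infty g(t+u)f(u)\,du$ is compact on $L^2(0,\infty)$. Let $\sigma_1(g)\ge\sigma_2(g)\ge\cdots$ be its singular values, and let $\cN_g(\delta)$ be the number of them that exceed $\delta$. For real $g$ the operator is self-adjoint, and we write $Q_g(f)=\langle\Gamma_gf,f\rangle$ for real $f$. We use three known facts.
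\begin{enumerate}
\item[(F1)] $\|\Gamma_g\|\le\sup_{\re s\ge0}|g^*(s)-a|$ for every constant $a$. If $g$ has order at most $d$, then $\Gamma_g$ has rank at most $d$ \cite{peller}.
\item[(F2)] $\|g\|_1\le2\sum_j\sigma_j(g)$ \cite{gcp}.
\item[(F3)] If $\sum_j\sigma_j(g)<\infty$ and $\sigma_d(g)>\sigma_{d+1}(g)$, then the \emph{balanced truncation} $g_d$ has order at most $d$ and satisfies $\sup_{\re s\ge0}|g^*-g_d^*|\le2\sum_{j>d}\sigma_j(g)$ \cite{gcp,guiver}.
\end{enumerate}
The first $2d$ singular values of $\Gamma_{g-g_d}$ are bounded by (F1) and (F3). The others satisfy $\sigma_{j+d}(g-g_d)\le\sigma_j(g)$. So (F2) gives
\begin{equation}\label{eq:bt}
\|g-g_d\|_1\le(8d+2)\sum_{j>d}\sigma_j(g).
\end{equation}

\subsection{Comparison with the mixture of exponentials}
In the next two lemmas $L$ exceeds a large constant, and $\ell'=\ell-300\log L$.

\begin{lemma}\label{lem:mixture}
If $\ell'>0$, then $\cN_h(3\delta)\ge\Phi-CL\log L$ and $\cN_h(\delta/2)\le\Phi+CL\log L$.
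\end{lemma}

\begin{lemma}\label{lem:compare}
There is a closed subspace of real $L^2(0,\infty)$, of codimension $O(L\log L)$, on which
\begin{align*}
|Q_w(f)-Q_h(f)|&\le\tfrac12Q_h(f)+\tfrac14\delta\|f\|_2^2&&\text{if }\ell'>0,\\
|Q_w(f)|&\le\tfrac14\delta\|f\|_2^2&&\text{if }\ell'\le0.
\end{align*}
\end{lemma}

The distance between $w$ and $h$ may be much larger than $\delta$. What matters in Lemma \ref{lem:compare} is that the difference is small relative to $Q_h$, so that it has little effect on the count of singular values.

\subsection{Proof of Proposition \ref{prop:main}}
Since $D_1$ is monotone in $\delta$, we may assume that $L$ is large. Apply the min-max principle to Lemma \ref{lem:compare}. The operator $\Gamma_w$ has $O(L\log L)$ eigenvalues below $-\delta$. If $\ell'>0$, the number above $\delta$ lies between $\cN_h(3\delta)-O(L\log L)$ and $\cN_h(\delta/2)+O(L\log L)$. If $\ell'\le0$, this number and $\Phi$ are both $O(L\log L)$. With Lemma \ref{lem:mixture} we obtain, in both cases,
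\begin{equation}\label{eq:count}
\cN_w(\delta)=\Phi+O(L\log L).
\end{equation}

Let $R$ have degree $d$ and lie within $\delta$ of $W^*$ on the right half-plane. Then $R$ is a constant plus $g^*$, where $g$ has order at most $d$. By (F1), $\Gamma_w$ is within $\delta$ of an operator of rank at most $d$. Hence $d\ge\cN_w(\delta)$, which is the lower bound.

For the upper bound put $\delta'=\delta L^{-5}$ and $d=\cN_w(\delta')$. Replacing $L$ by $L+5\log L$ changes $\Phi$ by $O(L\log L)$, so $d=\Phi+O(L\log L)$. Also, by \eqref{eq:count},
\begin{equation}\label{eq:tailsum}
\sum_{j:\,\sigma_j(w)\le3\delta'}\sigma_j(w)\le\sum_{l\ge0}3\delta'e^{-l}\,\cN_w(\delta'e^{-l})\le C\delta'\sum_{l\ge0}e^{-l}(L+l)^2\le CL^2\delta'.
\end{equation}
Now \eqref{eq:bt} gives $\|w-w_d\|_1\le CL^4\delta'\le\delta$. \done

\section{Accuracy and cost}\label{sec:cost}
\subsection{The limit for discretization methods}
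The method of \cite{bor} solves two linear systems of size $n^2$. Their matrices are affine in $s$ and their right hand sides do not depend on $s$. The solutions are then interpolated and integrated, again linearly and independently of $s$. By Cramer's rule, the output is a rational function of degree at most $2n^2$. This remains true if one moves the points, changes the quadrature, or multiplies the generating functions by $(1-x)(1-y)$ as proposed in \cite{bor}. These choices may depend on the load, provided that they do not depend on $s$.

\begin{proposition}\label{prop:limit}
Let $n$ be sufficiently large. If $1-\rho\le e^{-2\pi n}$, then every rational function $R$ of degree at most $2n^2$ satisfies
\[
\sup_{\re s\ge0}|W^*(s)-R(s)|\ge n^{-C}e^{-2\pi n}.
\]
At every load, some $g$ of order at most $2n^2$ satisfies $\|w-g\|_1\le n^Ce^{-2\pi n}$.
\end{proposition}

\emph{Proof.} For $L=2\pi n+B\log n$ and $\ell\ge2\pi n$ we have $\Phi\ge2n^2+(2B/\pi)n\log n$. For $L=2\pi n-B\log n$ and large $n$ we have $\Phi\le L^2/(2\pi^2)\le2n^2-(B/\pi)n\log n$. Take $B$ to be a large constant and apply Proposition \ref{prop:main}. \done

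\subsection{Comparison with FCFS}
The queue-length probabilities have a short description at every load.

\begin{lemma}\label{lem:geom}
For every integer $N\ge1$ and every load, there is a vector $\hat p$ on $\mathbb Z^K$, supported on $\mathbb Z_+^K$, such that $\sum_x|p(x)-\hat p(x)|\le Ce^{-cN}$ and $\hat p(x+\one)=\rho^K\hat p(x)$ whenever $|x|\ge N$. Its values for $|x|<N+K$ can be computed in $O(N^C)$ arithmetic operations.
\end{lemma}

\begin{proposition}\label{prop:fcfs}
If PS is replaced by FCFS, then $D_1(\delta,\rho)=O(L)$ for $L\ge2$, uniformly in $\rho$.
\end{proposition}

\emph{Proof.} The distribution $p$ is unchanged, and the LST is $\sum_{x,i}p(x)a_i(x)z_i^{x_i+1}$ with $z_i=\mu_i/(\mu_i+s)$. Replacing $p$ by $\hat p$, with $N=O(L)$, changes the density by at most $\delta$ in $L^1$. For each $i$, the sum over $x$ becomes a polynomial in $z_i$ of degree $O(N)$, divided by $1-\rho^Kz_i$. \done

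At the worst load, then, PS needs at least a constant times the square of the order that suffices for FCFS.

\subsection{Computing a model of optimal order}
The proof of Proposition \ref{prop:main} truncates the exact density, which is not known. The next result removes this obstacle. We count exact operations on real numbers, including comparisons and square roots.

\begin{proposition}\label{prop:alg}
Fix $K$, the service rates and the tie-breaking probabilities. Given $\rho$ and $L\ge2$, one can compute a function $g$ of order at most $\Phi+O(L\log L)$ with $\|w-g\|_1\le\delta$. The computation uses $O((L+\ell)^C)$ operations and one singular value decomposition of a matrix of dimension $O((L+\ell)^2)$.
\end{proposition}

The algorithm represents the conditional LSTs by polynomials in the shortest queue length, on blocks whose lengths double. This grading is borrowed from the $hp$ finite element method \cite{gui}. It solves \eqref{eq:basic} by least squares at a few real values of $s$, fits an exponential sum to the results, and applies balanced truncation to that sum.

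\section{Conclusion}\label{sec:conc}
For a fixed set of exponential servers, we have found the order needed to represent the JSQ-PS response time density, up to $O(L\log L)$ and uniformly in the load. At the worst load, linear systems of the size used in \cite{bor} can reach error $e^{-2\pi n}$, up to a power of $n$, and cannot do better. A model attaining this can be computed at polylogarithmic cost.

The results are asymptotic. We have not optimized the constants or implemented the algorithm, and the exponent in its cost depends on $K$. The approximants need not be nonnegative, so only the lower bound applies to phase-type distributions. The optimal phase-type order remains open, as does the exact rate at a fixed load.

\section{Appendices}
We use the standard consequences of a drift inequality $\cG V\le-\alpha V+\beta$ with $V\ge1$ \cite{meyn,rosenthal}. It gives $\E_xV(X_t)\le e^{-\alpha t}V(x)+\beta/\alpha$, and $\E V(X)\le\beta/\alpha$ at equilibrium. Suppose also that, from each sublevel set of $V(x)+V(x')$, two coupled copies meet within unit time with probability bounded below. Then their meeting time has a tail at most $C(V(x)+V(x'))e^{-ct}$, with constants determined by these bounds. Put $\mu_*=\min_j\mu_j$.

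\subsection{Proof of Lemma \ref{lem:tails}}\label{app:tails}
Since $\min_jx_j\le\sum_j\mu_jx_j$,
\[
\cG\|x\|_2^2\le2\rho\min_jx_j-2\sum_j\mu_jx_j+2\le2-2\eps\mu_*\|x\|_2 .
\]
By concavity of the square root, $\psi_A(x)=(\|x\|_2^2+A^2)^{1/2}$ satisfies $\cG\psi_A\le(1-\eps\mu_*\|x\|_2)/\psi_A$. For $A=4/\mu_*$ we have $\psi_A(x-e_i)\ge x_i/2$, so $\cT\psi_A\le1/A-\mu_*/2=-\mu_*/4$. Dynkin's formula gives $\E_xT\le C|x|$.

Next let $V=\exp(\eta\eps\psi_{1/\eps})$, where $\eta$ is a small constant. The jumps of $\psi_{1/\eps}$ are at most one, so $\cG V\le(\eta\eps\,\cG\psi_{1/\eps}+2\eta^2\eps^2)V$. Now $\cG\psi_{1/\eps}\le\eps$ everywhere, and $\cG\psi_{1/\eps}\le-\eps\mu_*/4$ when $\|x\|_2\ge2/(\eps\mu_*)$. On the remaining states, $V\le C$ and $k(x)V(x-e_i)\ge c\eps V(x)$, with $c$ independent of $\eta\le1$. For small $\eta$ it follows that
\begin{equation}\label{eq:V}
\cG V\le-c\eps^2V+C\eps^2,\qquad \cT V\le-c\eps^2V .
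\end{equation}
The first inequality gives $\E V(X)\le C$, and hence $\E e^{c\eps|X|}\le C$. The second gives $\PP(T>t)\le Ce^{-c\eps^2t}$. By optional stopping it also gives
\begin{equation}\label{eq:reach}
\PP\big(|X_t|\ge z\text{ for some }t<T\big)\le Ce^{-c\eps z}.
\end{equation}
While $|X_t|<z$, the tagged job leaves at rate at least $\mu_*/z$. So $\PP(T>t)\le Ce^{-c\eps z}+e^{-\mu_*t/z}$. The tail of $h$ obeys the same bound, by splitting on whether $|X|+1<z$. Take $z=\sqrt{t/\eps}$.

Finally, let $\iota(x)=\sum_{j:\,x_j=0}\mu_j$ be the idle capacity, and put $\iota_n=\E[\iota(X);|X|=n]$. Balancing the flow between consecutive levels gives $p_{n+1}=\rho p_n+\iota_{n+1}$, and $p_0=\iota_0$. Therefore
\begin{equation}\label{eq:levels}
\sum_n\iota_n=\eps,\qquad p_n=\sum_{j\le n}\rho^{n-j}\iota_j\le\eps .
\end{equation}
\done

\subsection{Proof of Lemma \ref{lem:balance}}
(a) Let $y=x-|x|\one/K$ and $y_*=\min_jy_j\le0$. For the free process, the drift of $b^2$ is at most
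\[
2\rho y_*-2\sum_j\mu_jy_j+2=2\eps|y_*|-2\sum_j\mu_j(y_j-y_*)+2\le-2(K\mu_*-\eps)|y_*|+2 .
\]
The same bound holds for $\cG$, because an empty queue has $y_j=y_*$, so the omitted term $-2\mu_jy_j$ is nonnegative. We have $b\le2K|y_*|$. So for $\eps\le K\mu_*/2$, the drift of $b$ is at most $-c$ whenever $b\ge C$. The jumps of $b$ are at most one, and (a) follows for small $\gamma$.

(b) Let the two processes move together once they meet. Their totals are always equal. If $q$ is the largest coordinate of $x$ and $x'$, then $Kq-|x|$ consecutive arrivals take both to $q\one$. This number is bounded on each sublevel set of $v(x)+v(x')$. Together with (a), this proves (b).

(c) By (a), $\cG(v\omega)\le\omega(-cv+C+C\gamma_0v)$. Choose $\gamma_0$ small and take expectations at equilibrium. The left side has mean zero, since $v\omega$ is integrable and the rates are bounded.

(d) Apply (c) to $\omega(j)=e^{-\gamma_0|j-n|}$ and use $p_j\le\eps$. Since $b(x)\ge|x|/K$ when a queue is empty, we get
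\begin{equation}\label{eq:local}
\E[v(X);|X|=n]\le C\eps,\qquad \iota_n\le C\eps e^{-cn}.
\end{equation}
For small $\eps_0$, the number $\alpha=\sum_j\rho^{-j}\iota_j$ lies in $[\eps,C\eps]$, and \eqref{eq:levels} gives
\begin{equation}\label{eq:alpha}
|p_n-\alpha\rho^n|\le C\eps e^{-cn}.
\end{equation}
Thus $p_n\ge c\eps$ for $C\le n\le3K/\eps$. By \eqref{eq:local}, at least half of this mass is on states with $b\le b_0$, for a constant $b_0$. Fix an integer $n_1>2b_0$. If $x$ is such a state on level $n+n_1$, and $n$ is large, then $x-n_1e_1$ is a state on level $n$ in which queue 1 is strictly shortest. The balance equations give $p(x-e_1)\ge\mu_1p(x)/2$, so $p(x-n_1e_1)\ge cp(x)$. Summing over $x$ proves (d). \done

\subsection{Proof of Proposition \ref{prop:wedge}}
Fix the queue $i$ of the tagged job and a point $s\in\Omega$. We take $r_*$ small and $C_*$ large. Put
\[
\kappa=K\mu_i,\qquad\omega(n)=\frac1{1+rn},\qquad M=r^{-0.9},\qquad\tau=\log^2r .
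\]
For functions on $\{x:x_i\ge1\}$ define
\[
\|f\|=\sup_x\frac{|f(x)|}{v(x)\omega(|x|)},\qquad
\|f\|_*=r^{0.05}\|f\|+\|f\,1_{\{|x|\ge M/4\}}\| .
\]
The Banach space $\mathcal B=\{f:\|f\|<\infty\}$ does not depend on $r$, and $\cT$ is bounded on it. It contains $k$, because
\begin{equation}\label{eq:xi}
|x|/x_i\le K(1+b(x)).
\end{equation}
Steps 1--3 prove that every $f\in\mathcal B$ satisfies
\begin{equation}\label{eq:apriori}
\|f\|\le Cr^{-1.03}\|g\|_*,\qquad\text{where }g=(s-\cT)f .
\end{equation}

Let $P_t=e^{t\cT}$. Then $P_tf(x)=\E_x[f(X_t);T>t]=\E_x[f(X_t)\Pi_t]$. Here $\Pi_t$ is the product, over the departures from queue $i$ up to time $t$, of $1-1/j$, where $j$ is the length of that queue just before the departure. For all $t$,
\begin{equation}\label{eq:duhamel}
f=\int_0^te^{-su}P_ug\,du+e^{-st}P_tf .
\end{equation}
We have $\omega(n')\le\omega(n)(1+r|n'-n|)$, and jumps occur at rate at most 2. H\"older's inequality with exponents $2,4,4$ and Lemma \ref{lem:balance}(a) therefore give, for any event $\mathcal E$,
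\begin{equation}\label{eq:holder}
\E_x\big[v(X_t)\omega(|X_t|);\mathcal E\big]\le C(1+rt)\big(1+e^{-ct}v(x)\big)\,\omega(|x|)\,\PP(\mathcal E)^{1/4}.
\end{equation}

\emph{Step 1: low levels.} Let $|x|\le M$ and $t=r^{-0.95}$. Lemma \ref{lem:tails} and Markov's inequality give $\PP_x(T>t)\le Cr^{0.05}$. By \eqref{eq:duhamel} and \eqref{eq:holder},
\begin{equation}\label{eq:low}
|f(x)|\le Cv(x)\omega(|x|)\big(r^{-1}\|g\|_*+r^{1/80}\|f\|\big).
\end{equation}

\emph{Step 2: within a level.} For each integer $n$, fix a state $\bar x_n$ with total $n$ whose coordinates differ by at most one, with $\bar x_{n+K}=\bar x_n+\one$. Put $f_n=f(\bar x_n)$ for $n\ge M/2$, and $f_n=0$ otherwise. We claim that, if $|x|=n\ge M/2$, then
\begin{equation}\label{eq:within}
|f(x)-f_n|\le Cv(x)\omega(n)\Delta,\qquad\Delta=\tau\|g\|_*+\tau^2r^{1.8}\|f\| .
\end{equation}
Use \eqref{eq:duhamel} with $t=\tau$. The process falls below level $M/4$ by then with probability at most $e^{-cM}$. So by \eqref{eq:holder} the integral term is at most $C\tau v(x)\omega(n)\|g\|_*$.

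If $v(x)>r^{-2}$, then \eqref{eq:holder} gives $|P_\tau f(x)|+|f_n|\le Cr^2v(x)\omega(n)\|f\|$, and the claim follows.

If $v(x)\le r^{-2}$, then $b(x)\le\tau$. Couple the processes from $x$ and $\bar x_n$ as in Lemma \ref{lem:balance}(b), for as long as no queue is empty. Consider the event that the clocks ring at most $4\tau$ times and the processes have met by time $\tau$. So few jumps cannot empty a queue, so the complement has probability at most $Cr^{-2}e^{-c\tau}\le r^8$. On the event, the two products $\Pi_\tau$ have the same number of factors, at most $4\tau$, and corresponding factors differ by $O(\tau/n^2)$. Applying \eqref{eq:holder} to the event and to its complement gives
\[
|P_\tau f(x)-P_\tau f(\bar x_n)|\le Cv(x)\omega(n)\big(\tau^2n^{-2}+r^2\big)\|f\| .
\]
This proves \eqref{eq:within}.

\emph{Step 3: across levels.} Fix $n_0\ge M$, and put $\beta=1-\kappa/n_0$ and
\[
(\mathcal Lf)_n=(s+1+\rho)f_n-\rho f_{n+1}-\beta f_{n-1}.
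\]
Suppose that $|n-n_0|\le r^{-0.6}$. Then $k(\bar x_n)=\kappa/n_0+O(r^{1.2})$. Evaluate $g=(s-\cT)f$ at $\bar x_n$, and apply \eqref{eq:within} at the neighbouring states, where $v$ is bounded. This gives
\begin{equation}\label{eq:near}
|(\mathcal Lf)_n|\le C\omega(n_0)\big(\tau\|g\|_*+r^{1.2}\|f\|\big).
\end{equation}
For all other integers $n$ we have $|(\mathcal Lf)_n|\le C\omega(n_0)(1+r|n-n_0|)\|f\|$.

Let $A=\sqrt{\rho\beta}$ and $s_1=1+\rho-2A\ge0$. Let $\zeta$ be the solution near zero of $2\sqrt A\,\sinh(\zeta/2)=\sqrt{s+s_1}$, so that $2A\cosh\zeta=s+1+\rho$. Since $\re\sqrt{s+s_1}\ge\re\sqrt s=\sqrt r\sin(\theta/2)$, we have $\re\zeta\ge c\theta\sqrt r$. Substitution shows that
\[
\mathcal K_j=\frac{(\beta/\rho)^{j/2}e^{-\zeta|j|}}{2A\sinh\zeta}
\]
satisfies $(\mathcal L\mathcal K)_j=1_{\{j=0\}}$. On $\Omega$ we have $|\log(\beta/\rho)|\le C(\eps+r^{0.9})\le\re\zeta$. Also $|\sinh\zeta|\ge\re\zeta$. Hence
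\[
|\mathcal K_j|\le Cr^{-0.51}\exp\big(-cr^{0.51}|j|\big).
\]
The sequence $(f_n)$ is bounded, so $f_{n_0}=\sum_n\mathcal K_{n_0-n}(\mathcal Lf)_n$. The terms with $|n-n_0|>r^{-0.6}$ contribute at most $Cr\omega(n_0)\|f\|$. With \eqref{eq:near}, this gives
\[
|f_{n_0}|\le C\omega(n_0)\big(\tau r^{-1.02}\|g\|_*+r^{0.18}\|f\|\big).
\]
Combining this with \eqref{eq:low} and \eqref{eq:within}, we get $\|f\|\le Cr^{-1.03}\|g\|_*+Cr^{1/80}\|f\|$. For small $r_*$ this implies \eqref{eq:apriori}.

\emph{Step 4: continuation and comparison.} By \eqref{eq:holder}, the norm of $P_t$ grows at most linearly, so $s-\cT$ is invertible on $\mathcal B$ when $\re s>0$. Each point of $\Omega$ is joined to the positive axis by an arc $|s|=r$ in $\Omega$. Along it, \eqref{eq:apriori} bounds $s-\cT$ uniformly from below. Thus $s-\cT$ stays invertible, and \eqref{eq:basic} continues $W^*$ analytically to $\Omega$.

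Let $\phi(n)=\kappa/(\kappa+sn)$ and $u(x)=\phi(|x|)$. Since $1-\phi(n)=sn\phi(n)/\kappa$, the residual $g=(s-\cT)u-k$ at a state with $|x|=n$ is
\[
g(x)=s\Big[\phi(n)-\frac{n-1}{Kx_i}\phi(n-1)\Big]-\rho\big[\phi(n+1)-\phi(n)\big]-(1-\iota(x))\big[\phi(n-1)-\phi(n)\big].
\]
For $j=0,1,2$ we have $|\phi^{(j)}(n)|\le Cr^j\theta^{-j-1}\omega(n)$. By \eqref{eq:xi}, $|1-(n-1)/(Kx_i)|\le Cv(x)/n$. Also $\iota(x)\le Cv(x)/n$. Therefore
\[
|g(x)|\le C\theta^{-3}r\,(r+\eps+1/n)\,v(x)\omega(n).
\]
For $n\le M$ the factor $\theta^{-3}$ can be dropped, since $|s|(n+1)\le\kappa/2$ there. On $\Omega$ we have $\theta^{-3}\le r^{-0.03}$ and $\eps\le\sqrt r$. It follows that $\|g\|_*\le Cr^{1.05}$. By \eqref{eq:apriori}, $\|U_i-u\|\le Cr^{0.02}$. Averaging over $(X,I)$ and using Lemma \ref{lem:balance}(c) completes the proof. \done

\subsection{Proof of Lemma \ref{lem:mixture}}\label{app:mixture}
For real $f\in L^2(0,\infty)$ put $F(z)=\sqrt\eps\,e^{z/2}f^*(\eps e^z)$, for $|\im z|<\pi/2$. Dividing $f^*$ by a Blaschke factor at one of its zeros preserves its norm in the Hardy space. So if $F$ vanishes on a finite set of real points $y_j$, possibly empty, then
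\begin{equation}\label{eq:blaschke}
|F(z)|\le\frac{\|f\|_2}{\sqrt{2\cos\im z}}\prod_j\Big|\tanh\frac{z-y_j}2\Big| .
\end{equation}
Let $\nu$ be the law of $\log(\Lambda/\eps)$. Then $Q_h(f)=\int F(y)^2\,\nu(dy)$. By Lemma \ref{lem:tails},
\begin{equation}\label{eq:nu}
\nu[y,\infty)\le Ke^{-y},\qquad\nu(-\infty,-y]\le C\exp(-ce^y),\qquad\nu(\ell+\log K,\infty)=0 .
\end{equation}

\emph{Step 1: a pointwise bound.} We show that
\begin{equation}\label{eq:point}
e^{-y}|F(y+\ii\eta)|^2\le CL^2Q_h(f)+C\delta^4\|f\|_2^2\qquad(0\le y\le\ell',\ |\eta|\le L^{-2}).
\end{equation}
By \eqref{eq:blaschke}, $|F|\le\|f\|_2$ on the unit disk about $y$. So its Taylor polynomial $P$ of degree $d=\lceil3L\rceil$ is within $\delta^2\|f\|_2$ of $F$ on the disk of radius $1/2$. Let $A$ be the maximum of $|P|$ on $[y-\frac12,y+\frac12]$. Markov's inequality for polynomials gives $|P^{(j)}|\le(2d^2)^jA$ there. Hence $|P(y+\ii\eta)|\le CA$, and $|P|\ge A/2$ on a subinterval of length $1/(4d^2)$.

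Since $e^{-y}/\eps\ge L^{300}$, this subinterval contains at least $ce^{-y}/(\eps L^2)$ of the points $\log(K\mu_1/(\eps(n+1)))$. By Lemma \ref{lem:balance}(d), its $\nu$-measure is at least $ce^{-y}L^{-2}$. Either $A\le4\delta^2\|f\|_2$, or $|F|\ge A/4$ on the subinterval and so $Q_h(f)\ge cA^2e^{-y}L^{-2}$. Both cases give \eqref{eq:point}.

\emph{Step 2: placing nodes.} The function $G(y)=-\log|\tanh(y/2)|$ is even, decreases on $(0,\infty)$, decays exponentially and has integral $\pi^2/2$. Let $0\le\psi\le L$ be an affine function on an interval $J$. Place a node $y_j$ wherever the integral of $\psi$ from the left end of $J$ is a positive integer. The nodes are at least $1/L$ apart. Their number in any interval differs by at most one from the integral of $\psi1_J$ over it. Integrating over the level sets of $G$ gives
\begin{equation}\label{eq:potential}
\sum_j\min\{G(y-y_j),2\log L\}=\int_JG(y-u)\psi(u)\,du+O(\log L).
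\end{equation}
Below, $B$ is a large constant. It is chosen after the exponents $C$, which do not depend on it.

\emph{Step 3: upper bound.} Take $\psi(y)=(L+B\log L-y)/\pi^2$ on $J=[-4\log L,\,m+4\log L]$. There are $\Phi+O(L\log L)$ nodes. For $y$ in $J_0=[-2\log L,\,m+2\log L]$, the integral in \eqref{eq:potential} equals $\pi^2\psi(y)/2+O(1)$. If $F$ vanishes at the nodes, \eqref{eq:blaschke} gives
\[
F(y)^2\le L^{C-B}\delta e^y\|f\|_2^2\qquad(y\in J_0).
\]
By \eqref{eq:nu}, $\int_{J_0}e^y\nu(dy)\le CL$ and $\nu(\mathbb R\setminus J_0)\le C\delta L^{-2}$. So $Q_h(f)\le\frac12\delta\|f\|_2^2$ on a subspace of codimension $\Phi+O(L\log L)$, as required.

\emph{Step 4: lower bound.} Put $L'=L-B\log L$, and take $\psi(y)=(L'-y)/\pi^2$ on $J=[0,\min(L',\ell')]$. The number $d$ of nodes is again $\Phi+O(L\log L)$. Let $\lambda_j=\eps e^{y_j}$ and $u_j(t)=\sqrt{2\lambda_j}\,e^{-\lambda_jt}$. These are unit vectors, and $\langle f,u_j\rangle=\sqrt2F(y_j)$. By Cauchy's determinant formula, the dual basis $(u_j')$ in their span satisfies
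\begin{equation}\label{eq:dual}
\|u_j'\|_2=\prod_{l\ne j}\frac{\lambda_j+\lambda_l}{|\lambda_j-\lambda_l|}=\exp\sum_{l\ne j}G(y_j-y_l).
\end{equation}
Each term of the last sum is below $2\log L$, and $\psi(u)\le\psi(y_j)+|u-y_j|$. So \eqref{eq:potential} gives $\|u_j'\|_2^2\le L^Ce^{L'-y_j}$. For $f$ in the span, \eqref{eq:point} now gives
\[
\|f\|_2^2\le2d\sum_jF(y_j)^2\|u_j'\|_2^2\le L^{C-B}\delta^{-1}\big(Q_h(f)+\delta^4\|f\|_2^2\big).
\]
For large $B$ this implies $Q_h(f)\ge4\delta\|f\|_2^2$ on a space of dimension $d$. \done

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}
Define $\theta_1\in(1,\pi/2)$ by $\cos\theta_1=r_*/(4K)$, and put $r_0=\eps/L+4C_*^2\eps^2$. For $\eps\le\eps_0$, the set
\[
\Sigma=\{s:\ r_0\le r\le3K,\ \theta\ge\theta_1\}
\]
is covered by $\Omega$ and by a region at a fixed distance from the disk in \eqref{eq:disk}. Thus $W^*$ and $H^*$ are analytic near $\Sigma$ and bounded by $C$ on it.

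Suppose first that $\ell'>0$. By Lemma \ref{lem:tails}, we can choose $t_1=CL^2/\eps$ so that $\int_{t_1}^\infty(w+h)\le\delta^2$. Replacing $f$ by $f1_{[0,t_1]}$ changes $Q_w(f)$ and $Q_h(f)$ by at most $\delta^2\|f\|_2^2$. We may therefore assume that $f$ is supported on $[0,t_1]$, provided that we obtain the inequality with $\delta^2$ in place of $\delta/4$. Then $f^*$ is entire, and since $\cT$ and $\Lambda$ are bounded,
\begin{equation}\label{eq:contour}
Q_w(f)-Q_h(f)=\frac1{2\pi\ii}\oint_{|s|=3K}\big(W^*(s)-H^*(s)\big)f^*(-s)^2\,ds .
\end{equation}
The set $\Sigma'=\{s:\eps\le r\le L^{-300},\ \theta\ge L^{-2}\}$ lies in $\Omega$. Move the contour inwards across $\Sigma\cup\Sigma'$. In the left half-plane substitute $s=-\eps e^z$, so that $f^*(-s)^2ds=-F(z)^2dz$, with $F$ as in Appendix \ref{app:mixture}. The new contour has three parts.

\emph{The two rays beside the negative axis.} Here $z=y\pm\ii L^{-2}$ with $0\le y\le\ell'$. Since $p_n\le\eps$, splitting the expectation at $|X|=1/\eps$ gives $\E(1+r|X|)^{-1}\le C(1+y)e^{-y}$. By Proposition \ref{prop:wedge},
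\[
|W^*(s)-H^*(s)|\le CL^{-6}(1+y)e^{-y}.
\]
Use \eqref{eq:point} for $y\le3L$, and $|F|\le\|f\|_2$ for $y>3L$. The contribution is at most $CL^{-2}Q_h(f)+C\delta^3\|f\|_2^2$.

\emph{The arc $r=r_0$.} We have $r_0t_1=O(L)$. Impose the conditions $\int t^jf(t)\,dt=0$ for $0\le j<d$, where $d$ is a sufficiently large multiple of $L$. Then
\[
|f^*(-s)|\le\sqrt{t_1}\,\|f\|_2\sum_{j\ge d}\frac{(r_0t_1)^j}{j!}\le\sqrt{t_1}\,\delta^2\|f\|_2 .
\]
The contribution is at most $CL\delta^4\|f\|_2^2$.

\emph{The rest.} Here $|\im z|\le\theta_1$ and $\re z\in[-\log L,0]\cup[\ell',\ell+\log3K]$. These intervals have total length $O(\log L)$. Require $F$ to vanish on a grid of spacing $1/(BL)$ in them, with $B$ a large constant. This imposes $O(L\log L)$ conditions. Each factor in \eqref{eq:blaschke} with $|\re z-y_j|\le1$ is at most $1-c$, and there are at least $BL-1$ such factors. So $|F(z)|\le\delta^2\|f\|_2$, and the contribution is at most $C\delta^4\log L\,\|f\|_2^2$.

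Adding the three parts proves the first inequality.

Now suppose that $\ell'\le0$. Choose $t_1=C\min(L^2/\eps,L/\eps^2)$ with $\int_{t_1}^\infty w\le\delta^2$, and use \eqref{eq:contour} without $h$ and $H^*$. If $\eps\le\eps_0$, move the contour across $\Sigma$ only. We still have $r_0t_1=O(L)$, and now $\log(3K/r_0)=O(\log L)$. So the last two arguments cover the whole contour. If $\eps>\eps_0$, then $t_1=O(L)$, and the argument for the arc applies directly to the circle $|s|=3K$. \done

\subsection{Proof of Lemma \ref{lem:geom}}
We may assume that $N$ is large. If $\eps>\eps_0$, run the chain $\mathrm{Id}+\cG/2$ for $N-1$ steps from the empty state, and let $\hat p$ be its distribution. The drift inequality \eqref{eq:V} now has uniform constants. From each sublevel set of $V$, the chain is empty after a fixed number of steps with probability bounded below. So the error is at most $Ce^{-cN}$.

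Let $\eps\le\eps_0$. For large $n$, put $t=n/(40K)$ and
\[
\tilde p(x)=\sum_{j\in\mathbb Z}\rho^j\,\PP\big(\text{the free process from $\bar x_j$ is at $x$ at time $t$, after at most $n/(8K)$ jumps}\big).
\]
Translation invariance gives $\tilde p(x+\one)=\rho^K\tilde p(x)$. With $\alpha$ as in \eqref{eq:alpha}, we claim that
\begin{equation}\label{eq:ptilde}
\sum_{n\le|x|\le n+K}|p(x)-\alpha\tilde p(x)|\le C\eps e^{-cn}.
\end{equation}
Write $p$ as the distribution at time $t$ of the equilibrium process, and split by the starting level $j$, which has mass at most $\eps$. The number of clock rings is Poisson with mean at most $n/(20K)$, and at least $|j-n|-K$ rings are needed. So paths with more than $n/(8K)$ rings contribute $O(\eps e^{-cn})$ in total. Only the levels with $|j-n|\le n/(8K)+K$ remain. On each of them, \eqref{eq:local} shows that states with $v>e^{c_1n}$ have mass $O(\eps e^{-c_1n})$. Take $c_1$ small. From any other state, no queue can empty within $n/(8K)$ jumps. By Lemma \ref{lem:balance}(b), the process then meets the free process from $\bar x_j$, except with probability $O(e^{-cn})$. Replacing $p_j$ by $\alpha\rho^j$, using \eqref{eq:alpha}, proves the claim.

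It follows that $\sum_{|x|=n}|p(x+\one)-\rho^Kp(x)|\le C\eps e^{-cn}$ for all large $n$, where $p=0$ outside $\mathbb Z_+^K$. Now take $n=N$, keep $\alpha\tilde p$ on the levels $N,\dots,N+K-1$, and extend it upwards geometrically. The total error on the levels from $N$ upwards is at most $C\eps e^{-cN}/(1-\rho^K)\le Ce^{-cN}$.

On the levels below $N$, solve the balance equations with these boundary values. The resulting total error is at most the error on level $N$, multiplied by the largest mean time to reach level $N$ from below. The total queue length dominates an M/M/1 queue with load $\rho$, so this time is at most $N^2\rho^{-N}$. For small $\eps_0$ the product is again $O(e^{-cN})$.

The values of $\tilde p$ are found by uniformization on $O(N^K)$ states. The unknown $\alpha$ and the Poisson factor $e^{-(1+\rho)t}$ are common to all entries, and they disappear on normalizing. The cost is $O(N^C)$. \done

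\subsection{Proof of Proposition \ref{prop:alg}}
\emph{Step 1: values of the LST.} We show that, for large $Z\ge\ell$ and real $0<s\le4K$, the value $W^*(s)$ can be computed to within $e^{-Z}$ in $O(Z^C)$ operations. Let $A$ be a large constant and $\eta=e^{-AZ}$. In \eqref{eq:basic} we replace $p$ by the vector $\hat p$ of Lemma \ref{lem:geom}, with $N=\lceil AZ\rceil$.

If $\eps\ge Z^{-2}$, use the series $U_i=\sum_j(s+2)^{-j-1}(2+\cT)^jk$. By \eqref{eq:V}, it suffices to keep $O(Z/\eps^2)$ terms and the starting states with $|x|=O(Z/\eps)$. The cost is polynomial in $Z$.

Suppose that $\eps<Z^{-2}$. Write $x=q\one+\xi$ with $q=\min_jx_j$, and let
\[
S=\{x:\ x_i\ge1,\ q\le AZ/\eps,\ |\xi|\le AZ\}.
\]
Both the size of $S$ and the largest coordinate of its states are at most $e^{2Z}$. Let $q_0$ be the least power of two that is at least $Z^3$. Partition the values of $q$ into singletons below $q_0$ and blocks $[2^j,2^{j+1})$ from $q_0$ onwards. Let $\mathcal V$ consist of the functions on $S$ that, for each $\xi$ and on each block, are polynomials in $q$ of degree at most $A'Z$. Here $A'$ is a constant, large compared with $A$. The dimension of $\mathcal V$ is $O(Z^C)$.

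We claim that some member of $\mathcal V$ is within $C\eta$ of $U_i$ on $S$. Fix $\xi$ and a block $[2^j,2^{j+1})$, and put $\bar q=3\cdot2^{j-1}$ and $t_2=A'Z\bar q$. Let $\Xi$ be the free process from $\xi$. Let $\mathcal E$ be the event that all its coordinates stay within $\bar q/10$ of zero up to time $t_2$. Its total is a random walk whose mean displacement $\eps t_2\le A'\bar q/Z$ is small compared with $\bar q$. Its imbalance is controlled by Lemma \ref{lem:balance}(a). Hence
\[
\PP(\mathcal E^c)\le2e^{-c\bar q^2/t_2}+e^{-c\bar q}\big(v(\xi)+Ct_2\big)\le\eta .
\]
For complex $q$ with $|q-\bar q|\le\bar q/2$, define
\[
\phi(q)=\E\bigg[1_{\mathcal E}\int_0^{t_2}\frac{\mu_ie^{-st}}{q+\Xi_i(t)}\prod_{u\le t}\Big(1-\frac1{q+\Xi_i(u-)}\Big)dt\bigg],
\]
where $u$ runs over the service epochs of queue $i$. Each factor of the product has modulus at most one, because $\re(q+\Xi_i)\ge1/2$. So $\phi$ is analytic and $|\phi|\le CA'Z$. For integers $q$ in the block, $q\one+\Xi$ is the true queue-length process on $\mathcal E$, and the tagged job leaves at rate at least $\mu_*/(2\bar q)$. Therefore
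\[
|U_i(q\one+\xi,s)-\phi(q)|\le\PP(\mathcal E^c)+e^{-\mu_*t_2/(2\bar q)}\le2\eta .
\]
The block lies within $\bar q/3$ of $\bar q$, so the Taylor polynomial of $\phi$ proves the claim.

Let $S^\circ$ be the set of states of $S$ from which the killed process cannot leave $S$ in one jump. Find the function $u\in\mathcal V$ that minimizes
\[
\sum_{x\in S^\circ}x_i^2\,\big|(s-\cT)u(x)-k(x)\big|^2+\eta^2\sum_{x\in S}|u(x)|^2,
\]
and set $u=0$ outside $S$. By the claim, the minimum is at most $C\eta^2e^{6Z}$. So $|u|\le Ce^{3Z}$, and the residual on $S^\circ$ is at most $C\eta e^{3Z}$. Dynkin's formula gives
\[
|u(x)-U_i(x,s)|\le Ce^{3Z}\Big(\eta\,\E_xT+\PP_x\big(X_t\notin S^\circ\text{ for some }t<T\big)\Big).
\]
Average over the starting state. We have $\E T\le C/\eps\le Ce^Z$. By \eqref{eq:reach}, and by optional stopping with $\cT v\le C$, the averaged probability is at most $Ce^{-cAZ}(1+\E T)$. Replacing $p$ by $\hat p$ adds an error of at most $Ce^{3Z-cAZ}$. For large $A$ the total error is below $e^{-Z}$.

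It remains to count operations. The routing probabilities depend only on $\xi$, and the factor $x_i$ clears the denominators. Apart from the terms at the ends of blocks, each coefficient of the normal equations is thus made up of sums of polynomials in $q$ over intervals. The average under $\hat p$ is made up of sums of polynomials multiplied by $\rho^{Kq}$. All such sums can be evaluated in $O(Z^C)$ operations, by repeatedly doubling the interval and using the binomial theorem. The normal equations have dimension $O(Z^C)$. This completes Step 1.

\emph{Step 2: an exponential sum.} Now put $Z=L+\ell$; we may assume that $L$ is large. By Lemma \ref{lem:tails}, $W^*$ is analytic and bounded on $\re s\ge-2c_2\eps^2$, for some constant $c_2>0$. Combine this with \eqref{eq:disk} and Proposition \ref{prop:wedge}. There is then a constant $\theta_2<\pi/2$ such that $W^*$ is analytic and bounded by $C$ outside, and on the boundary of, the set
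\[
\Sigma_2=\{s:\ c_2\eps^2\le r\le3K,\ \theta\le\theta_2\}.
\]
For real $f\in L^2$ it follows that $\langle w,f\rangle=\frac1{2\pi\ii}\oint_{\partial\Sigma_2}W^*(s)f^*(-s)\,ds$.

Let $\lambda_1,\dots,\lambda_J$ be a geometric sequence spanning $[c_2\eps^2,3K]$, with ratio $1+1/(BZ)$ for a large constant $B$. Then $J=O(Z^2)$. If $f$ is orthogonal to every $e^{-\lambda_jt}$, then \eqref{eq:blaschke} gives $|f^*(-s)|\le Cr^{-1/2}e^{-5Z}\|f\|_2$ on $\partial\Sigma_2$. So $w$ is within $Ce^{-5Z}$, in $L^2$, of its projection onto the span of these exponentials.

The projection is determined by the numbers $W^*(\lambda_j)$ and the Gram matrix $(1/(\lambda_j+\lambda_l))$. By \eqref{eq:dual}, the inverse of this matrix has norm $e^{O(Z^3)}$. Compute the $W^*(\lambda_j)$ to within $e^{-CZ^3}$ by Step 1. This gives an exponential sum $g_0$, with coefficients of size $e^{O(Z^3)}$, such that $\|w-g_0\|_2\le Ce^{-5Z}$. Both $w$ and $|g_0|$ have mass at most $e^{-5Z}$ beyond a time $CZ^3/\eps^2$. The Cauchy--Schwarz inequality then gives $\|w-g_0\|_1\le Ce^{-3Z}$.

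\emph{Step 3: reducing the order.} By (F1), the singular values of $\Gamma_{g_0}$ are within $Ce^{-3Z}$ of those of $\Gamma_w$, and at most $J$ of them are nonzero. Let $g$ be the balanced truncation of $g_0$ that keeps those above $2\delta'$, where $\delta'=\delta L^{-5}$. Its order is at most $\cN_w(\delta')=\Phi+O(L\log L)$. By \eqref{eq:tailsum}, the discarded values sum to at most $CL^2\delta'+CJe^{-3Z}\le CL^2\delta'$. So \eqref{eq:bt} gives
\[
\|w-g\|_1\le Ce^{-3Z}+CL^4\delta'\le\delta .
\]
The two Gramians of the exponential sum $g_0$ are diagonally scaled Cauchy matrices. The truncation is obtained in the usual way from their Cholesky factors and one singular value decomposition of dimension at most $J$. \done

\end{document}
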